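\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Di}{\mathfrak D}
\newcommand{\f}{\mathfrak F}
\newcommand{\Rs}{\mathcal R}

\title{\bf Sharp Rates in the Two-component Mixture Model\\ with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-groups model in which the signal probability is an unknown function of covariates, belonging to a class $\Pi$, and the signal density is an unknown Gaussian location mixture with means in $[-M,M]$. Deb, Saha, Guntuboyina and Sen bounded the Hellinger risk of approximate nonparametric maximum likelihood estimators in this model. We improve both terms of their bound, one by a factor $\log n$ and the other, for the usual nonparametric classes, by a power of $n$. The new bound is minimax optimal for generalized linear, monotone and H\"older classes, even when $M$ grows polynomially with $n$. For fixed $M$, we determine the minimax risk up to constants for every class $\Pi$ and every design. Finally, we show that the tuning-free maximum likelihood estimator can miss the minimax rate by a power of $n$, and that a penalty on the range of the fitted means removes this loss.
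\end{abstract}

\section{Introduction}

Given covariates $X_1,\dots,X_n\in\R^p$, let $Y_1,\dots,Y_n$ be independent with densities
\begin{equation}\label{mdl}
q_i^*=(1-\pi^*(X_i))\,\phi+\pi^*(X_i)\,f^*,\qquad i=1,\dots,n,
\end{equation}
where $\phi$ is the standard normal density. In multiple testing, $Y_i$ is a $z$-score, $\pi^*(X_i)$ is the prior probability that the $i$th null hypothesis is false, and $f^*$ is the {\it signal} density; see \cite{Scott,Deb}. Both $\pi^*$ and $f^*$ are unknown.

Write $\phi_\mu=\phi(\cdot-\mu)$. Let $\f_B$ be the class of densities $\int\phi_\mu\,dG(\mu)$ with $G$ a probability measure on $[-B,B]$, so that $\f_\infty$ consists of all Gaussian location mixtures. We assume that $f^*\in\f_M$ with $0<M<\infty$, and that $\pi^*$ lies in a class $\Pi$ of $[0,1]$-valued functions. Three classes will serve as examples.

\smallskip\noindent{\bf Generalized linear models:} $\Pi_g$ consists of the functions $g(\beta_0+\beta^\top x)$, $(\beta_0,\beta)\in\R^{p+1}$. The link $g$ is nondecreasing with limits $0$ and $1$, as the logit and probit links are.

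\smallskip\noindent{\bf Nondecreasing functions:} For $p=1$, $\Pi_\uparrow$ consists of all nondecreasing functions.

\smallskip\noindent{\bf Smooth functions:} Let $\underline s$ be the largest integer strictly below $s>0$. The class $\Pi^s$ consists of the functions on $[0,1]^p$ whose partial derivatives up to order $\underline s$ are bounded by $1$, those of order $\underline s$ being $(s-\underline s)$-H\"older with constant $1$.

\smallskip
Deb et al.\ \cite{Deb} call an estimator an {\it approximate maximum likelihood estimator} (AMLE) if its likelihood is at least that of the truth. Their main result, \cite[Theorem 3.1]{Deb}, bounds the average squared Hellinger risk of every AMLE in $\Pi\times\f_\infty$ by a constant multiple of
\begin{equation}\label{old}
\frac{M^*(\log n)^{3/2}}n+\inf_{\gamma>0}\Big\{M^*\sqrt\gamma+\frac{H(\gamma,\Pi_n,L^\infty)}n\Big\},\qquad M^*=\max(M,\sqrt{\log n}).
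\end{equation}
Here $H(\gamma,\Pi_n,L^\infty)$ is the sup-norm entropy of $\Pi$ on the design points. This leaves open what the optimal rate is, and whether maximum likelihood attains it.

\subsection{Our contributions}

\noindent{\bf A sharper bound for every AMLE:} Theorem~\ref{main} replaces the first term of \eqref{old} by $M^*\sqrt{\log n}/n$ and the second by a squared critical radius of $\Pi$. It needs no additional assumption and is never of larger order than \eqref{old}. For fixed $M$, the two bounds compare as follows; in the last row the fit is restricted to $\f_M$.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Class & Order of \eqref{old} is at least & Our bound\\\hline
$\Pi_g$ & $(\log n)^2/n$ & $p\log(en/p)/n$\\
$\Pi_\uparrow$, distinct covariates & $n^{-1/3}$ & $n^{-2/3}$\\
$\Pi^s$, $s>p$, regular grid & $n^{-s/(s+2p)}$ & $n^{-2s/(2s+p)}$\\\hline
\end{tabular}
\end{center}

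\noindent{\bf Minimax rates:} For fixed $M$, Theorem~\ref{every} gives the minimax risk for every class and every design, with no logarithmic gap. For the three examples, Theorem~\ref{growing} shows that our AMLE bound is optimal jointly in $n$ and $M$. For $\Pi_g$ it is also optimal in $p$, at the worst design.

\smallskip\noindent{\bf The cost of an unrestricted fit:} For Lipschitz $\pi^*$ on $[0,1]$ and fixed $M$, the minimax rate is $n^{-2/3}$. Theorem~\ref{subopt} shows that the exact maximizer of the likelihood over $\Pi\times\f_\infty$ has worst-case rate $n^{-1/2}$, up to logarithms. Corollary~\ref{adapt} gives a penalized estimator that recovers the optimal rate without knowing $M$.

\subsection{Literature review}

Model \eqref{mdl} was used by Scott et al.\ \cite{Scott}, and \eqref{old} is the best risk bound we know of that was derived for it. Cao, Chen and Zhang \cite{Cao} study the same loss in a related model, with monotone $\pi^*$ and a decreasing density for the non-null $p$-values. We know of no earlier minimax theory for \eqref{mdl}. General bracketing theorems \cite{WS,vdG,Massart,CL} can be applied to the whole model, and they would already improve the second term of \eqref{old}. The global entropy of the mixture class, however, leaves a superfluous logarithm in the first term. We use bracketing in $\pi$ only.

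Much more is known without covariates. After the work of Ghosal and van der Vaart \cite{GvdV} and Zhang \cite{Zhang}, Hundrieser and Manole (2026; see the account in \cite{WL}) proved the rate $(\log n)/n$ for the maximum likelihood estimator under sub-Gaussian mixing. Wang and Li \cite{WL} extended it to all dimensions. In dimension one, their bound for means in $[-M,M]$ is $(1+M^2+\log n)/n$. Thus the saving of a logarithm is known when there are no covariates and $M=O(\sqrt{\log n})$. For fixed $M$, Chen and Wu \cite{CW} found the minimax rate $\log n/(n\log\log n)$, matching a lower bound of Polyanskiy and Wu \cite{PW}. Their rate is the special case of Theorem~\ref{every} in which $\Pi$ consists of the constants. All these results concern convex models, whereas \eqref{mdl} is in general neither convex nor identifiable.

Our upper bounds compare the volume of a convex set with that of a copy shrunk towards one of its points. This device is familiar from universal portfolios \cite{BK}, and Compton et al.\ \cite{Compton} also use convex geometry to bound the local Hellinger entropy of mixtures. The fixed point in Theorem~\ref{every}, and the monotonicity of local entropy on star-shaped sets, come from the work of Neykov \cite{Neykov} and Prasadan and Neykov \cite{PN} on the Gaussian sequence model. We also use a comparison of divergences due to Jia, Polyanskiy and Wu \cite{JPW}.

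Maximum likelihood is known to be suboptimal over very large classes \cite{BM,BFR}. In Theorem~\ref{subopt} the loss is caused instead by mixture components placed near extreme observations, as in Hartigan's example \cite{Hartigan} of a divergent likelihood ratio.

All proofs are in the appendix.

\section{(Nonparametric) Maximum likelihood estimation}

\subsection{Likelihood and loss}

We condition on the covariates throughout and take $n\ge2$. We identify $\pi$ with the vector $(\pi_i)=(\pi(X_i))$, and let $\Pi_n\subset[0,1]^n$ be the closure of the set of these vectors. Passing to the closure changes neither the bracketing entropy nor the maximal risk of an estimator.

Put $q_{a,f}=(1-a)\phi+af$ and $h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. The loss and the log-likelihood ratio are
\[
\Di^2\big((\pi,f),(\pi',f')\big)=\frac1n\sum_{i=1}^nh^2(q_{\pi_i,f},q_{\pi_i',f'}),\qquad
L(\pi,f)=\sum_{i=1}^n\log\frac{q_{\pi_i,f}(Y_i)}{q_i^*(Y_i)}.
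\]
We write $\Di(\pi,f)$ for the distance to the truth. An AMLE is an estimator with $L(\hat\pi,\hat f)\ge0$. We let $\hat f$ range over $\f_B$ for some $B\in[M,\infty]$; the setting of \cite{Deb} is $B=\infty$.

\subsection{Gaussian location mixtures}

The appropriate metric on $\Pi_n$ depends on $B$. For $a,b\in[0,1]$, let $\rho_B(a,b)=h(q_{a,\phi_B},q_{b,\phi_B})$ if $B<\infty$. Let $\rho_\infty(a,b)$ be the Hellinger distance between the Bernoulli laws with means $a$ and $b$.

A bracket $[a,b]\subset[0,1]^n$ has width $\{n^{-1}\sum_i\rho_B^2(a_i,b_i)\}^{1/2}$. Let $H_B(u)$ be the logarithm of the least number of brackets of width at most $u$ that cover $\Pi_n$. Define $\delta_n(B)$ as the smallest $\delta\ge n^{-1/2}$ such that
\begin{equation}\label{crit}
\int_0^\delta\sqrt{H(u)\wedge n}\,du\le\sqrt n\,\delta^2
\end{equation}
holds with $H=H_B$. Note that $\delta_n(B)\le1$.

\begin{theorem}\label{main}
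Let $(\pi^*,f^*)\in\Pi_n\times\f_M$ and $M\le B\le\infty$, and put
\[
\epsilon_n^2=\delta_n^2(B)+\frac{M^*\sqrt{\log n}}n .
\]
There is a universal constant $C$ such that every AMLE with values in $\Pi_n\times\f_B$ satisfies
\begin{equation}\label{risk}
\P\big\{\Di^2(\hat\pi,\hat f)>C(\epsilon_n^2+x/n)\big\}\le e^{-x}\quad(x>0),\qquad \E\,\Di^2(\hat\pi,\hat f)\le C\epsilon_n^2 .
\end{equation}
Moreover, if $M\le n$ and $0<x\le n$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{unif}
L(\pi,f)\le-\frac n{48}\Di^2(\pi,f)+C(n\epsilon_n^2+x)\qquad\text{for all }(\pi,f)\in\Pi_n\times\f_B .
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{main} implies \cite[Theorem 3.1]{Deb}. By \eqref{dpi} below, a sup-norm ball of radius $\gamma$ is a bracket of width at most $2\sqrt\gamma$. Hence \eqref{crit} holds whenever $\delta^2\ge4\sqrt\gamma+4H(\gamma,\Pi_n,L^\infty)/n$, and $\epsilon_n^2$ is at most a constant times \eqref{old}. The tail bound of \cite{Deb} follows on taking $x=t^2\log n$.
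\end{remark}

To describe the rate for smooth functions, put $\psi_B(\gamma)=\rho_B^2(0,\gamma)$. For $B\ge1$ and $n\ge5$, define
\begin{equation}\label{vn}
v_n(B)=\psi_B(\gamma_n),\qquad\text{where $\gamma_n\in(0,1]$ is the solution of }\ n\psi_B(\gamma)=\gamma^{-p/s}.
\end{equation}

\begin{corollary}\label{cor}
The following hold for every design.
\begin{enumerate}
\item[(a)] For $\Pi_g$ with $p\le n$, $\delta_n^2(B)\le Cp\log(en/p)/n$ for all $B\le\infty$.
\item[(b)] For $\Pi_\uparrow$, $\delta_n^2(B)\le Cn^{-2/3}$ for all $B\le\infty$.
\item[(c)] For $\Pi^s$ with $s>p$, $\delta_n^2(B)\le C_{s,p}\,v_n(B)$ for $1\le B\le\infty$ and $n\ge5$. Here $v_n(B)\asymp n^{-2s/(2s+p)}$ if $B$ is fixed and finite, and $v_n(B)\asymp n^{-s/(s+p)}$ if $B\ge\sqrt{2\log n}$.
\end{enumerate}
The constant $C$ is universal.
\end{corollary}

\begin{remark}
Unlike \cite[Corollary 3.2]{Deb}, part (a) needs no bound on the coefficients or the covariates, so it applies to the usual logit and probit fits. The function $\psi_B$ in part (c) is the squared Hellinger distance that governs the detection of sparse normal means; see \cite{DJ}.
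\end{remark}

\section{Minimax rates}

Let $\Rs_n(\Pi,M)$ be the infimum, over all estimators $(\hat q_1,\dots,\hat q_n)$ of the $n$ densities, of
\[
\sup_{(\pi^*,f^*)\in\Pi_n\times\f_M}\ \frac1n\sum_{i=1}^n\E\,h^2(\hat q_i,q_i^*).
\]

\subsection{Bounded effect sizes}

Replacing $f$ by $q_{t,f}$ has the same effect as replacing $\pi$ by $t\pi$. This is the source of the non-identifiability described in \cite[Lemma 2.2]{Deb}, and it suggests working with the star hull of $\Pi_n$. With $\|\cdot\|$ the Euclidean norm, put
\[
\Theta=\{t\pi:0\le t\le1,\ \pi\in\Pi_n\},\qquad N=\max_{\pi\in\Pi_n}\|\pi\|^2 .
\]
Let $\mathcal H(r)$ be the logarithm of the largest number of points of $\Theta$ whose mutual distances all lie in $[r/4,r]$. Define
\[
r_*=\sup\{r\ge0:\mathcal H(r)\ge r^2\}.
\]

\begin{theorem}\label{every}
For every $M>0$, every class $\Pi$ and every design with $N\ge16$,
\[
\Rs_n(\Pi,M)\asymp\frac1n\Big(r_*^2+\frac{\log N}{\log\log N}\Big),
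\]
and the rate is attained by maximizing the likelihood over a finite net of the model. If $N<16$, then $\Rs_n(\Pi,M)\asymp N/n$. The implied constants depend on $M$ only.
\end{theorem}

\begin{remark}
For $N\ge16$, $r_*^2$ is the order of the minimax squared error for estimating $\theta\in\Theta$ from one observation of $\mathcal N(\theta,I_n)$; see \cite{PN}. So the risk in \eqref{mdl} is that of Gaussian regression over $\Theta$, plus a term for a Gaussian mixture with effective sample size $N$. If $\Pi$ is convex and contains $0$, then $\Theta=\Pi_n$ and known regression rates can be substituted directly.
\end{remark}

\subsection{Growing effect sizes}

When $M$ grows with $n$, the metric $\rho_M$ is no longer comparable to the Euclidean one. The next result shows that Theorem~\ref{main} has the right dependence on $M$.

\begin{theorem}\label{growing}
Fix $\kappa\in(0,1)$, and let $n\ge n_0$ and $1\le M\le n^{1-\kappa}$.
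\begin{enumerate}
\item[(a)] If $2\le p\le n/2$, then
\[
\sup_{X_1,\dots,X_n}\Rs_n(\Pi_g,M)\asymp\frac{p\log(en/p)}n+\frac{M\sqrt{\log n}}n .
\]
\item[(b)] If the $X_i$ are distinct, then $\Rs_n(\Pi_\uparrow,M)\asymp n^{-2/3}+M\sqrt{\log n}/n$.
\item[(c)] If $s>p$ and the design is the regular grid in $[0,1]^p$, then $\Rs_n(\Pi^s,M)\asymp v_n(M)+M\sqrt{\log n}/n$.
\end{enumerate}
Every AMLE attains these rates, with any $B\in[M,\infty]$ in (a) and (b), and with $B=M$ in (c). The implied constants and $n_0$ depend only on $\kappa$, and in (c) also on $s$ and $p$.
\end{theorem}

\begin{remark}
We do not claim that Theorem~\ref{main} matches the minimax rate for every class. For constant $\pi$ and fixed $M$, for example, it exceeds that rate by a factor $\log\log n$. The estimator of Theorem~\ref{every} has no such gap, but it is not practical to compute.
\end{remark}

\section{Can the signal density be left unrestricted?}

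Taking $B=\infty$ is attractive because it leaves nothing to tune. By Theorem~\ref{growing}, this costs nothing in worst-case rate for $\Pi_g$ with $p\ge2$ or for $\Pi_\uparrow$. For the Lipschitz class it costs a power of $n$.

\begin{theorem}\label{subopt}
Let $p=1$, $X_i=i/n$ and $\Pi=\Pi^1$, and fix $M\ge1$.
\begin{enumerate}
\item[(a)] We have $\Rs_n(\Pi,M)\asymp n^{-2/3}$, and every AMLE with a fixed finite $B\ge M$ attains this rate. Every AMLE with $B=\infty$ has risk $O(n^{-1/2}\log n)$.
\item[(b)] Suppose that $\pi^*\equiv0$. Let $(\hat\pi,\hat f)$ maximize $L$ over $\Pi_n\times\f_\infty$, or merely attain half of the supremum. Then
\[
\P\big\{\Di^2(\hat\pi,\hat f)\ge n^{-1/2}(\log n)^{-6}\big\}\to1 .
\]
\end{enumerate}
\end{theorem}

The likelihood can be raised by placing $f$ far in the tail and giving $\pi$ a small bump at each extreme observation. Penalizing $B$ offsets this gain. Let $\mathcal B=\{j/n:1\le j\le n^2\}$ and
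\[
\mathrm{pen}(B)=C_1\big\{n\delta_n^2(B)+B\sqrt{\log n}+\log n\big\},
\]
where $C_1$ is a sufficiently large universal constant.

\begin{corollary}\label{adapt}
Let $\Pi$ be arbitrary. Let $(\hat B,\hat\pi,\hat f)$ maximize the log-likelihood minus $\mathrm{pen}(B)$ over $B\in\mathcal B$ and $(\pi,f)\in\Pi_n\times\f_B$. Then, for every $M\le n$ and $(\pi^*,f^*)\in\Pi_n\times\f_M$,
\[
\E\,\Di^2(\hat\pi,\hat f)\le C\big\{\delta_n^2(M)+M^*\sqrt{\log n}/n\big\},
\]
with $C$ universal. In particular, this estimator attains the minimax rates of Theorems~\ref{growing} and~\ref{subopt} without knowledge of $M$.
\end{corollary}

\appendix
\section{Auxiliary results}

Positive constants $c,C$ may change from line to line, and $Z$ is a standard normal variable. We write $P_{\pi,f}=\bigotimes_iq_{\pi_i,f}$. For product measures we put $D^2(P,Q)=\sum_ih^2(P_i,Q_i)$, so that $D^2=n\Di^2$ on the model. Recall that $h^2$ is jointly convex and does not increase under Markov kernels.

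\subsection{Metrics and entropy}

For $f\in\f_B$ and $a,b\in[0,1]$,
\begin{equation}\label{dpi}
h(q_{a,f},q_{b,f})\le\rho_B(a,b)\le\rho_\infty(a,b)\le\sqrt{2|a-b|}.
\end{equation}
To see this for finite $B$, draw $\mu$ from the mixing law of $f$ and map $y$ to $\mu y/B+(1-\mu^2/B^2)^{1/2}Z$. This kernel sends $\phi$ to $\phi$ and $\phi_B$ to $f$. For the comparisons with $\rho_\infty$, use the kernel that sends $0$ to $\phi$ and $1$ to the signal density. The last inequality is $h^2(q,q')\le\int|q-q'|$.

Suppose that $H$ is nonincreasing and that $\delta$ satisfies \eqref{crit}. The integral in \eqref{crit} is concave in its upper limit, so
\begin{equation}\label{conc}
\int_0^\sigma\sqrt{H(u)\wedge n}\,du\le\sqrt n\,\delta\sigma\qquad(\sigma\ge\delta).
\end{equation}
Shifting $H$ by $2/n$ adds at most $2n^{-1/2}$ to the integral. Consequently,
\begin{equation}\label{shift}
\text{if $H'(u+2/n)\le H(u)$ for all $u>0$, then $\delta+2n^{-1/2}$ satisfies \eqref{crit} for $H'$.}
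\end{equation}

We use the following standard maximal inequality. See \cite[Theorem 6.8]{Massart}, and also \cite[Theorem 8.13]{vdG} for a martingale version.

\begin{lemma}\label{brack}
Let $Y_1,\dots,Y_n$ be independent. Say that a tuple of functions $\zeta=(\zeta_1,\dots,\zeta_n)$ has size at most $\sigma$ if $n^{-1}\sum_i\E|\zeta_i(Y_i)|^k\le k!\,\sigma^2/2$ for all integers $k\ge2$. Consider a countable class of tuples of size at most $\sigma$. Suppose that, for each $u>0$, it is covered by $e^{H(u)}$ pointwise brackets whose endpoints differ by a tuple of size at most $u$. Then, for $t>0$, with probability at least $1-2e^{-t}$,
\[
\sup_\zeta\Big|\sum_i\{\zeta_i(Y_i)-\E\zeta_i(Y_i)\}\Big|\le C\Big\{\sqrt n\int_0^\sigma\sqrt{H(u)\wedge n}\,du+(1+\sigma)H(\sigma)+\sigma\sqrt{nt}+t\Big\},
\]
where $C$ is universal.
\end{lemma}

\subsection{Two properties of Gaussian mixtures}

\begin{lemma}\label{taylor}
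Let $R>0$ and let $k\ge1$ be an integer. There is a linear map $T$, into a space of piecewise polynomials of dimension at most $8R\sqrt k+k$, such that $|Tf-f|\le e^{-k}$ on $[-R,R]$ for all $f\in\f_\infty$.
\end{lemma}
\begin{proof}
Cut $[-R,R]$ into $\lceil8R/\sqrt k\rceil$ equal intervals. On each, take the Taylor polynomial of degree $k-1$ at the midpoint. Fourier inversion gives $|f^{(k)}|\le\E|Z|^k\le k^{k/2}$. The remainder is therefore at most $(\sqrt k/8)^kk^{k/2}/k!\le(e/8)^k\le e^{-k}$.
\end{proof}

For $f\in\f_M$, let $m_j(f)$ be the $j$th moment of the mixing law, and put
\[
\tau(f)=\frac{|m_1(f)|+m_2(f)}{M+M^2}\in[0,1].
\]
Note that $\tau(\phi_M)=1$ and $\tau(q_{a,f})=a\tau(f)$.

\begin{lemma}\label{tau}
There is $K=K(M)\ge1$ such that, for all $f,f'\in\f_M$ and $a,b\in[0,1]$,
\[
|a\tau(f)-b\tau(f')|\le K\,h(q_{a,f},q_{b,f'}),\qquad h(q_{a,f},q_{b,f})\le K|a-b|\,\tau(f).
\]
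In particular, $|a-b|/K\le\rho_M(a,b)\le K|a-b|$.
\end{lemma}
\begin{proof}
We have $m_1(f)=\int yf$ and $m_2(f)=\int(y^2-1)f$. The first bound thus follows from the Cauchy--Schwarz inequality $|\int w(q-q')|\le h(q,q')\{2\int w^2(q+q')\}^{1/2}$.

For the second, expand $e^{\mu y-\mu^2/2}$ to first order in $\mu$ and integrate against the mixing law. This gives
\[
|f(y)/\phi(y)-1|\le(|m_1(f)|+m_2(f))\{1+(|y|+M)^2\}e^{M|y|}.
\]
Also $q_{a,f}(y)\ge\phi(y)e^{-M|y|-M^2/2}$. Substitute both bounds into $h^2(q_{a,f},q_{b,f})\le(a-b)^2\int(f-\phi)^2/q_{a,f}$.
\end{proof}

\subsection{Tools for lower bounds}

The next lemma records a $\chi^2$ form of Fano's method (see \cite{Gunt}) and Le Cam's two-point method.

\begin{lemma}\label{test}
Let $P^1,\dots,P^J$, $J\ge2$, be product measures at mutual $D$-distance at least $\Delta$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\int(dP^j/dQ)^2dQ\le\sqrt J$ for all $j$ and some dominating probability measure $Q$;
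\item[(ii)] $J=2$ and $D(P^1,P^2)\le1$.
\end{enumerate}
Then every estimator, possibly randomized, satisfies $J^{-1}\sum_j\E_jD^2(\hat P,P^j)\ge\Delta^2/64$.
\end{lemma}
\begin{proof}
The average risk is at least $\Delta^2/4$ times the least average error probability of a test. Under (i), the average success probability is at most
\[
J^{-1}\int\max_j\frac{dP^j}{dQ}\,dQ\le J^{-1}(J\sqrt J)^{1/2}\le2^{-1/4}<\frac{15}{16}.
\]
Under (ii), the Hellinger affinity is at least $1-D^2/2\ge1/2$. Hence $\int dP^1\wedge dP^2\ge1/8$, and the average error probability is at least $1/16$.
\end{proof}

Suppose that the indices are split into blocks, and that the model allows any combination of hypotheses on the different blocks. Then these bounds add over the blocks, as in Assouad's method. Indeed, under the product prior, the data outside a block serve only as randomization.

\begin{lemma}\label{pert}
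Let $0\ne\pi\in\Pi_n$, and let $f_\circ$ have the uniform mixing law on $[-M,M]$. Let $u_1,\dots,u_d$, $d\ge12$, be bounded functions on $[-M,M]$ with integral zero, orthonormal for the norm
\[
\|u\|_\circ^2=\sum_i\pi_i^2\int\frac{(u*\phi)^2}{q_{\pi_i,f_\circ}} .
\]
Suppose that $u_\omega=\sum_j\omega_ju_j$ satisfies $\|u_\omega\|_\infty\le1/(4M)$ for at least half of all $\omega\in\{-1,1\}^d$. Then $n\Rs_n(\Pi,M)\ge cd$, with $c$ universal.
\end{lemma}
\begin{proof}
A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. So we can select $J\ge e^{d/8}/2\ge e^{d/16}$ of the admissible $\omega$ at mutual Hamming distance above $d/4$.

Let $f_\omega\in\f_M$ have mixing density $1/(2M)+u_\omega/6$. Put $P^\omega=P_{\pi,f_\omega}$ and $Q=P_{\pi,f_\circ}$. Then $\int(dP^\omega/dQ)^2dQ\le e^{d/36}\le\sqrt J$. Since $q_{\pi_i,f_\omega}\le\frac32q_{\pi_i,f_\circ}$, we also have $D^2(P^\omega,P^{\omega'})\ge\|u_\omega-u_{\omega'}\|_\circ^2/216\ge d/216$. Now apply Lemma~\ref{test}.
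\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{main}}

The main step shows that a convex class of signal densities contributes only its dimension to the bound. It does not use the Gaussian structure.

\begin{lemma}\label{key}
Let $Y_1,\dots,Y_n$ be independent, with arbitrary densities $q_i^*$ on a $\sigma$-finite measure space. Let $f_0$ be a density, and let $\mathcal K$ be a bounded convex set of densities in a $d$-dimensional space of functions. Define $q_{a,f}$, $\Di$ and $L$ with $f_0$ in place of $\phi$. Let $H$ be the bracketing entropy of $\Pi_n$ when $[a,b]$ has width $\sup_{f\in\mathcal K}\Di((a,f),(b,f))$, and let $\delta>0$ satisfy \eqref{crit}. Then, for $x>0$, with probability at least $1-e^{-x}$,
\[
L(\pi,f)\le-\frac n{24}\Di^2(\pi,f)+C(n\delta^2+d+x)\qquad\text{for all }(\pi,f)\in\Pi_n\times\mathcal K,
\]
where $C$ is universal.
\end{lemma}

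\begin{proof}
{\it Step 1: a modified likelihood.} As in \cite{BM,vdG}, we average each density with the truth. Put
\[
\zeta_{i,q}=\frac12\log\frac{q+q_i^*}{2q_i^*},\qquad\Lambda(\pi,f)=\sum_i\zeta_{i,q_{\pi_i,f}}(Y_i).
\]
Then $L\le4\Lambda$, and $\Lambda$ is concave in $f$.

Let $\bar q=(q+q_i^*)/2$. Convexity and the triangle inequality give $h(\bar q,q_i^*)\ge(1-2^{-1/2})h(q,q_i^*)$. We have $-2\E\zeta_{i,q}(Y_i)=\mathrm{KL}(q_i^*\|\bar q)$, which lies between $h^2(\bar q,q_i^*)$ and $\chi^2(q_i^*\|\bar q)\le h^2(q,q_i^*)$. Therefore
\begin{equation}\label{mean}
-\frac n2\Di^2(\pi,f)\le\E\Lambda(\pi,f)\le-\frac n{24}\Di^2(\pi,f).
\end{equation}
Next, $2t^k/k!\le(e^t-1)^2$ for $t\ge0$ and $k\ge2$. Hence
\begin{equation}\label{bern}
\frac2{k!}\E|\zeta_{i,q}(Y_i)-\zeta_{i,q'}(Y_i)|^k\le\int\big(\sqrt{q+q_i^*}-\sqrt{q'+q_i^*}\big)^2\le h^2(q,q').
\end{equation}

{\it Step 2: a fixed signal density.} We have $H(2\delta)\le n\delta^2$. For $\delta<1$ this follows from \eqref{crit}. For $\delta\ge1$ it holds because $H(u)=0$ when $u\ge\sqrt2$. Partition $\Pi_n$ into at most $e^{n\delta^2}$ cells, each contained in a bracket of width at most $2\delta$. A convex function on a square is largest at a corner, so $\Di((\pi,f),(\pi',f))\le2\delta$ whenever $\pi$ and $\pi'$ share a cell and $f\in\mathcal K$.

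Put $\alpha=1/1600$ and $nr_0^2=A^2(n\delta^2+d+x)$, where $A\ge2$ is a large universal constant. For a cell $E$ and $r\ge r_0$, let
\[
\mathcal C=\{f\in\mathcal K:\Di(\pi,f)\le2r\text{ for all }\pi\in E\},\qquad W(f)=\sup_{\pi\in E}|\Lambda(\pi,f)-\E\Lambda(\pi,f)|.
\]
The set $\mathcal C$ is convex. It contains every $f\in\mathcal K$ such that $\Di(\pi,f)\le r$ for some $\pi\in E$. We discard the pairs $(E,r)$ for which it is empty. By continuity, the supremum defining $W$ may be taken over a countable dense subset of $E$.

Fix $f\in\mathcal C$. For each $y$, $q_{a,f}(y)$ is monotone in $a$. A bracket $[a,b]$ for $\pi$ thus gives a bracket for $(\zeta_{i,q_{\pi_i,f}})_i$, formed by the pointwise minimum and maximum of the values at $a$ and $b$. By \eqref{bern}, Lemma~\ref{brack} applies with entropy $H$ and $\sigma=2r$. Using \eqref{conc} and $t=c_1nr^2$, we get, with probability at least $1-2e^{-c_1nr^2}$,
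\[
W(f)\le C\{2n\delta r+3n\delta^2+(2\sqrt{c_1}+c_1)nr^2\}\le\alpha nr^2,
\]
provided that $c_1$ is small and $A$ is large.

{\it Step 3: all signal densities.} Let $\lambda$ be normalized Lebesgue measure on $\mathcal C$, within its affine hull. Call $f\in\mathcal C$ {\it bad} if $W(f)>\alpha nr^2$. By Fubini's theorem and Markov's inequality, the bad set has $\lambda$-measure below $\alpha^d/2$, except with probability at most $4\alpha^{-d}e^{-c_1nr^2}$. Summed over all cells and all $r=2^jr_0$, $j\ge0$, these probabilities total at most $e^{-x}$ if $A$ is large. We work outside the exceptional events.

Let $\pi\in E$ and $\Di(\pi,f)\le r$, where $r=2^jr_0$. The map $f'\mapsto f''=(1-\alpha)f+\alpha f'$ sends $\mathcal C$ into itself and multiplies volume by at least $\alpha^d$. So $f'$ is bad on a set of measure below $1/2$, and the same is true of $f''$. Choose $f'\in\mathcal C$ such that neither is bad.

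By convexity, $\Di^2((\pi,f),(\pi,f''))\le16\alpha r^2$, and hence $\Di^2(\pi,f'')\ge\frac12\Di^2(\pi,f)-16\alpha r^2$. Concavity of $\Lambda$ and \eqref{mean} now give
\begin{align*}
(1-\alpha)\Lambda(\pi,f)&\le\Lambda(\pi,f'')-\alpha\Lambda(\pi,f')\\
&\le-\frac n{24}\Di^2(\pi,f'')+\alpha nr^2+\alpha(2+\alpha)nr^2\le-\frac n{48}\Di^2(\pi,f)+\frac{nr^2}{400}.
\end{align*}
Take the smallest admissible $j$, so that $r^2\le r_0^2+4\Di^2(\pi,f)$. The right side is then at most $-n\Di^2(\pi,f)/96+nr_0^2/400$. The lemma follows because $L\le4\Lambda$.
\end{proof}

We now prove \eqref{unif}. Let $M,x\le n$, and set
\[
R=M+\sqrt{2(2\log n+x+1)},\qquad S=[-R,R],\qquad k=\lceil\log(4Rn^2)\rceil,\qquad\eta=4Re^{-k}\le n^{-2}.
\]
Then $\P(Y_i\notin S)\le n^{-2}e^{-x-1}$ and $k\le C\log n$. Collapse $\R\setminus S$ to a single point $\dagger$, and write $q^\dagger$ for the image of a density $q$.

With $T$ as in Lemma~\ref{taylor}, let $\tilde f=(Tf+e^{-k})/(1+\eta)$ on $S$, and place the remaining mass at $\dagger$. On $S$ we have $f\le Tf+e^{-k}\le f+2e^{-k}$. It follows that $\tilde f\ge f^\dagger/(1+\eta)$, both on $S$ and at $\dagger$. The map $f\mapsto\tilde f$ is affine, so $\mathcal K=\{\tilde f:f\in\f_B\}$ is a bounded convex set of densities in a space of dimension
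\[
d\le8R\sqrt k+k+1\le C(M^*\sqrt{\log n}+x).
\]

Put $\tilde q_{a,f}=(1-a)\phi^\dagger+a\tilde f$. Since $\tilde q_{a,f}\ge q_{a,f}^\dagger/(1+\eta)$, we have $h(\tilde q_{a,f},q_{a,f}^\dagger)\le\sqrt\eta\le1/n$. By \eqref{dpi}, $h(\tilde q_{a,f},\tilde q_{b,f})\le\rho_B(a,b)+2/n$. In view of \eqref{shift}, Lemma~\ref{key} applies to the collapsed data with $\delta=\delta_n(B)+2n^{-1/2}$. We apply it with $x+1$ in place of $x$, and denote its log-likelihood ratio and loss by $\tilde L$ and $\tilde\Di$.

If all $Y_i$ lie in $S$, then $L\le\tilde L+n\eta$. For any density $q$,
\[
h^2(q,q_i^*)\le h^2(q^\dagger,q_i^{*\dagger})+2\,\P(Y_i\notin S)^{1/2},
\]
and so $n\Di^2\le2n\tilde\Di^2+3$. This proves \eqref{unif}, with failure probability at most $(1+1/n)e^{-x-1}\le e^{-x}$.

For an AMLE the left side of \eqref{unif} is nonnegative, which gives the tail bound in \eqref{risk}. If $M>n$ or $x>n$, that bound is trivial because $\Di^2\le2$. Integration over $x$ gives the bound in expectation.\qed

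\subsection{Proof of Corollary~\ref{cor}}

By \eqref{dpi}, it suffices to take $B=\infty$ in (a) and (b). Put $\vartheta(a)=\arcsin\sqrt a$. Then $\rho_\infty^2(a,b)=2-2\cos(\vartheta(a)-\vartheta(b))\le(\vartheta(a)-\vartheta(b))^2$.

(a) For $u\le1$, cut $[0,1]$ into $k=\lceil2/u\rceil$ intervals of $\vartheta$-length at most $u$. Since $g$ is monotone, there are at most $k$ thresholds $z_j$ such that the signs of $\beta_0+\beta^\top X_i-z_j$ determine which interval contains $\pi_i$. A family of at most $nk$ affine functions on $\R^{p+1}$ has at most
\[
\sum_{j\le p+1}2^j\binom{nk}j\le\Big(\frac{2enk}{p+1}\Big)^{p+1}
\]
sign patterns with values in $\{-,0,+\}$. Thus $H_\infty(u)\le Cp\log\{en/(pu)\}$. For $\sqrt{p/n}\le\delta\le1$, the integral in \eqref{crit} is then at most $C\delta\sqrt{p\log(en/p)}$, and the claim follows.

(b) Monotone functions with values in a fixed bounded interval have $L^2(Q)$ bracketing entropy at most $C/u$, for every probability measure $Q$ \cite[Theorem 2.7.5]{vdVW}. Applying this to $\vartheta\circ\pi$ gives $H_\infty(u)\le C/u$, and so $\delta_n(\infty)\le Cn^{-1/3}$.

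(c) The function $a\mapsto\rho_B^2(a,a+\gamma)$ is convex on $[0,1-\gamma]$. By symmetry it equals $\psi_B(\gamma)$ at both endpoints, so it never exceeds $\psi_B(\gamma)$. The sup-norm entropy of $\Pi^s$ at scale $\gamma$ is at most $C\gamma^{-p/s}$ \cite[Theorem 2.7.1]{vdVW}. Hence, for every $s>0$,
\begin{equation}\label{holder}
H_B\big(\psi_B(\gamma)^{1/2}\big)\le C\gamma^{-p/s}.
\end{equation}
We also have
\begin{equation}\label{scale}
t^2\psi_B(\gamma)/4\le\psi_B(t\gamma)\le t\psi_B(\gamma)\qquad(0\le t\le1).
\end{equation}
The upper bound is convexity. For the lower bound, write $\psi_B(\gamma)=\gamma^2\int(\phi_B-\phi)^2/(\sqrt\phi+\sqrt{q_{\gamma,\phi_B}})^2$ and use $q_{t\gamma,\phi_B}\le\max(\phi,q_{\gamma,\phi_B})$. The Bernoulli case $B=\infty$ is identical.

Let $\sigma^2=v_n(B)$, so that $n\sigma^2=\gamma_n^{-p/s}\ge1$. Taking $\gamma=t^2\gamma_n$ in \eqref{holder} and using \eqref{scale}, we get $H_B(t\sigma)\le Ct^{-2p/s}n\sigma^2$ for $0<t\le1$. Since $s>p$, it follows that $\int_0^\sigma\sqrt{H_B}\le C\sqrt n\,\sigma^2$. By concavity of the integral, a constant multiple of $\sigma$ satisfies \eqref{crit}.

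For fixed $B$, Lemma~\ref{tau} gives $\psi_B(\gamma)\asymp\gamma^2$, and the first formula for $v_n$ follows. For every $B$ we have $\psi_B(\gamma)\le2\gamma$, so $\gamma_n\ge(2n)^{-s/(s+p)}\ge1/(2n)$. If $\sqrt{2\log n}\le B<\infty$, then $\gamma_n\phi_B\ge2\phi$ on $[B+1,\infty)$. Integrating over this half-line gives $\psi_B(\gamma_n)\ge c\gamma_n$, a bound that is immediate for $B=\infty$. The second formula follows.\qed

\subsection{Proof of Theorem~\ref{every}}

In this proof constants may depend on $M$, and $K$ is the constant of Lemma~\ref{tau}.

Suppose first that $N<16$. Every member of the model is within $D$-distance $K\sqrt N$ of $\phi^{\otimes n}$, which gives the upper bound. For the lower bound, take $\|\pi\|^2=N$ and apply Lemma~\ref{test}(ii) to the signal densities $\phi$ and $q_{1/(4K),\phi_M}$.

From now on let $N\ge16$. Multiplication by $t\in(0,1]$ maps $\Theta$ into itself, so $\mathcal H$ is nonincreasing on $(0,\infty)$. Therefore
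\begin{equation}\label{rstar}
\mathcal H(r)\ge r^2\quad(0<r<r_*),\qquad\mathcal H(r)\le r_*^2\quad(r>r_*).
\end{equation}
Five equally spaced points on a unit segment in $\Theta$ show that $r_*\ge1$.

\smallskip\noindent{\bf Upper bound.} Let $d\ge1$ be the least integer with $4\sum_{j>d}M^{2j}/j!\le(2N)^{-2}$. Then $d\le C\log N/\log\log N$. Put $V=r_*^2+d$, $r_0=16K\sqrt V$ and $\mathbf m(f)=(m_1(f),\dots,m_d(f))$.

Suppose that $f,f'\in\f_M$ and $\mathbf m(f)=\mathbf m(f')$. Expansion in Hermite polynomials gives
\[
\chi:=\int\frac{(f-f')^2}\phi=\sum_{j>d}\frac{(m_j(f)-m_j(f'))^2}{j!}\le(2N)^{-2}.
\]
Now $h^2(q_{a,f},q_{a,f'})$ is at most $2a^2\chi$ if $a\le1/2$, and at most $a\int|f-f'|\le2a^2\sqrt\chi$ if $a>1/2$. Hence
\begin{equation}\label{match}
D(P_{\pi,f},P_{\pi,f'})\le1\qquad\text{for all }\pi\in\Pi_n .
\end{equation}

{\it Claim.} For $r\ge r_0$, a subset of the model whose mutual $D$-distances lie in $[r/4,r]$ has at most $e^{CV}$ elements.

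To prove this, attach to each element $P_{\pi,f}$ the vector $\theta=\tau(f)\pi\in\Theta$. By Lemma~\ref{tau}, these vectors form a set of diameter at most $Kr$. If $\varrho>r_*$, a subset of $\Theta$ of diameter at most $\varrho$ splits into at most $e^{r_*^2}$ parts of diameter at most $\varrho/2$: take a maximal $\varrho/4$-separated subset and use \eqref{rstar}. After a bounded number of such splittings, the vectors are covered by at most $e^{Cr_*^2}$ closed sets of diameter at most $r/(16K)$.

Fix one of these sets, $E$. By compactness, choose $(t_0,\pi^0)\in[0,1]\times\Pi_n$ with $t_0\pi^0\in E$ and $t_0$ minimal. Every element with $\theta\in E$ has $\tau(f)\ge t_0$. We may therefore define $f'=q_{t_0/\tau(f),f}\in\f_M$, with $f'=\phi$ if $\tau(f)=0$. Lemma~\ref{tau} gives
\[
D(P_{\pi,f},P_{\pi^0,f'})\le K\|\theta-t_0\pi^0\|\le r/16 .
\]
So the measures $P_{\pi^0,f'}$, which all share the same $\pi^0$, have mutual distances in $[r/8,2r]$.

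Let $\mathcal C$ be the convex hull of the densities $f'$. By convexity, $\{P_{\pi^0,f}:f\in\mathcal C\}$ has diameter at most $2r$. With $\alpha=10^{-4}$, consider the subsets $(1-\alpha)\mathbf m(f')+\alpha\,\mathbf m(\mathcal C)$ of $\mathbf m(\mathcal C)$. If two of them intersected, then convexity and \eqref{match} would give $r/8\le4r\sqrt\alpha+1$, which is false for $r\ge16$. They are thus disjoint. Comparing volumes in the affine hull of $\mathbf m(\mathcal C)$ shows that there are at most $\alpha^{-d}$ of them. This proves the claim.

Let $\mathcal N$ be a maximal subset of the model with mutual $D$-distances above $r_0$. By the claim and repeated splitting, a ball of radius $2^jr_0$ contains at most $e^{C(j+1)V}$ points of $\mathcal N$. Thus $\mathcal N$ is finite. Since $r_0^2\ge V$, summation over dyadic shells gives $\sum_{Q\in\mathcal N}e^{-D^2(Q,P)/4}\le e^{CV}$ for the true law $P$.

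Let $\hat Q$ maximize the likelihood over $\mathcal N$, and choose $Q_0\in\mathcal N$ with $D(Q_0,P)\le r_0$. Since $\E(dQ/dP)^{1/2}\le e^{-D^2(Q,P)/2}$,
\[
\E\exp\Big\{\frac12\log\frac{dQ_0}{dP}+\frac14D^2(\hat Q,P)\Big\}\le\sum_{Q\in\mathcal N}e^{D^2(Q,P)/4}\,\E\Big(\frac{dQ}{dP}\Big)^{1/2}\le e^{CV}.
\]
Jensen's inequality yields $\E D^2(\hat Q,P)\le CV+2\,\mathrm{KL}(P\|Q_0)$. By \cite[Theorem 1]{JPW}, $\mathrm{KL}(q\|q')\le5154\max(M,2)^2h^2(q,q')$ for all $q,q'\in\f_M$. Hence $\mathrm{KL}(P\|Q_0)\le Cr_0^2\le CV$, and the upper bound follows.

\smallskip\noindent{\bf Lower bound.} Put $r=r_*/2$. By \eqref{rstar}, there are $J\ge\max(2,e^{r^2})$ points $\theta^j=t_j\pi^j$ of $\Theta$ with mutual distances in $[r/4,r]$. Let $b=e^{-M^2/2}/2$, $f_j=q_{bt_j,\phi_M}$ and $P^j=P_{\pi^j,f_j}$. The $i$th marginal of $P^j$ is $q_{b\theta_i^j,\phi_M}\ge\phi/2$. Since $\int(\phi_M-\phi)^2/\phi\le e^{M^2}$,
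\[
\int\Big(\frac{dP^j}{dP^1}\Big)^2dP^1\le\exp\big(2b^2e^{M^2}\|\theta^j-\theta^1\|^2\big)\le e^{r^2/2}\le\sqrt J .
\]
By Lemma~\ref{tau}, the $P^j$ are at mutual distance at least $br/(4K)$. Lemma~\ref{test} gives $n\Rs_n\ge cr_*^2\ge c$.

For the second term, take $\|\pi\|^2=N$ in Lemma~\ref{pert}. Let $u_1,\dots,u_k$ be an orthonormal basis of the polynomials on $[-M,M]$ of degree at most $k$ with integral zero. The Hermite polynomials satisfy $\mathrm{He}_j(\mu+Z)=\sum_l\binom jl\mu^{j-l}\mathrm{He}_l(Z)$, so $\int\mathrm{He}_j^2\,q\le j!(1+M)^{2j}$ for $q\in\f_M$. By the Cauchy--Schwarz inequality, for $j\le k$,
\[
\Big|\int\mu^ju(\mu)\,d\mu\Big|=\Big|\int\mathrm{He}_j\cdot(u*\phi)\Big|\le(1+M)^k\sqrt{k!/N}\,\|u\|_\circ .
\]
The $j$th Legendre polynomial is bounded by $1$ on $[-1,1]$, and the absolute values of its coefficients sum to at most $3^j$. Expanding $u$ in the rescaled Legendre basis therefore gives $\|u\|_\infty\le C^k\sqrt{k!/N}\,\|u\|_\circ$.

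Since $\|u_\omega\|_\circ=\sqrt k$, all $\omega$ are admissible when $k=\lfloor c\log N/\log\log N\rfloor$ with $c$ small. If $k\ge12$, Lemma~\ref{pert} gives $n\Rs_n\ge c\log N/\log\log N$. If $k<12$, the same bound follows from $n\Rs_n\ge c$.\qed

\subsection{Proof of Theorem~\ref{growing}}

The upper bounds follow from Theorem~\ref{main} and Corollary~\ref{cor}, since the first term of each rate is at least $c(\log n)/n$. In (c) this is because $\psi_M(\gamma)\ge\psi_1(\gamma)\ge c\gamma^2$. We prove the lower bounds one term at a time.

\smallskip\noindent{\bf The term $M\sqrt{\log n}/n$.} In all three cases $\Pi_n$ contains $(1,\dots,1)$, and we use this vector in Lemma~\ref{pert}. Let $k=\lfloor M\sqrt{\kappa\log n}/3\rfloor$ and $w=2M/k$. Consider the functions on $[-M,M]$ with integral zero that are constant on each of $k$ consecutive intervals of length $w$. They form a space of dimension $k-1$.

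In this paragraph only, $\pi$ denotes the usual constant. For such a function $u$, the squared modulus of the Fourier transform is a $2\pi/w$-periodic function times $\sin^2(w\xi/2)/(w\xi/2)^2$. The translates of the last factor by multiples of $2\pi/w$ sum to one, and this factor is at least $4/\pi^2$ for $|\xi|\le\pi/w$. Plancherel's theorem therefore gives
\[
\|u*\phi\|_2^2\ge\frac4{\pi^2}e^{-\pi^2/w^2}\|u\|_2^2\ge\frac14n^{-\kappa/2}w\|u\|_\infty^2 .
\]

Since $f_\circ\le1/(2M)$, we obtain $\|u\|_\circ^2\ge M^2n^{1-\kappa/2}\|u\|_\infty^2/k$. An orthonormal basis thus satisfies $\sum_ju_j(\mu)^2\le k/(M^2n^{1-\kappa/2})$ for every $\mu$. By Hoeffding's inequality, the fraction of $\omega$ with $\|u_\omega\|_\infty>1/(4M)$ is at most $2k\exp\{-n^{1-\kappa/2}/(32k)\}$. This tends to zero because $k\le n^{1-\kappa}\sqrt{\log n}$. Lemma~\ref{pert} gives $n\Rs_n\ge cM\sqrt{\log n}$.

\smallskip\noindent{\bf Part (a).} Let $k=\lfloor p/2\rfloor$ and $m=\lfloor\sqrt{n/k}\rfloor\ge2$. Choose $k$ mutually orthogonal planes in $\R^p$, and distinct unit vectors $e_{l,1},\dots,e_{l,m}$ in the $l$th plane. Use each vector $m$ times as a design point, and put the remaining design points at the origin.

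Given $j_1,\dots,j_k$, take $\beta=t\sum_le_{l,j_l}$ and $\beta_0=-tz$, where $z<1$ is sufficiently close to $1$. Letting $t\to\infty$ shows that $\Pi_n$ contains the indicator of $\{e_{1,j_1},\dots,e_{k,j_k}\}$.

Take $f=\phi_\mu$ with $\mu^2=(\log m)/(2m)\le1$. The observations in each plane then carry $m$ hypotheses, at mutual squared distance $2mh^2(\phi,\phi_\mu)\ge c\log m$. Condition (i) of Lemma~\ref{test} holds with $Q$ standard normal, because $e^{m\mu^2}=\sqrt m$. Adding over the planes gives $n\Rs_n\ge ck\log m\ge cp\log(en/p)$.

\smallskip\noindent{\bf Part (b).} Order the covariates, and form $k=\lceil n^{1/3}\rceil$ consecutive blocks of size $\lfloor n/k\rfloor\le k^2$. On block $l$, let $\pi$ equal either $(l-1)/k$ or $(l-1+1/K(1))/k$. Let $\pi=1$ on the remaining points, and take $f=\phi_1$. All these choices are nondecreasing. By Lemma~\ref{tau}, the two hypotheses on each block are at a distance in $[c,1]$. Lemma~\ref{test} gives $n\Rs_n\ge cn^{1/3}$.

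\smallskip\noindent{\bf Part (c).} This argument is valid for every $s>0$. Let $\gamma_n$ be as in \eqref{vn} with $B=M$, and put $k=\lceil\gamma_n^{-1/s}\rceil$. Then $k^p\asymp nv_n(M)\le(2n)^{p/(s+p)}=o(n)$. Cut $[0,1]^p$ into $k^p$ equal cubes. Each cube, and the concentric cube of half its side, contains $\asymp n/k^p$ design points.

Fix a smooth function with values in $[0,1]$ that is supported in $(0,1)^p$ and equals $1$ on $[1/4,3/4]^p$. On each cube, let $\pi$ be either zero or $b\gamma_n$ times a rescaled copy of this function. For a small constant $b$, all these choices belong to $\Pi^s$.

Take $f=\phi_M$. The squared distance between the two hypotheses on a cube is of order $nk^{-p}\psi_M(b\gamma_n)$. By \eqref{scale} it lies between $cb^2$ and $Cb$, and we may assume that $Cb\le1$. Lemma~\ref{test} gives $n\Rs_n\ge ck^p\ge cnv_n(M)$.\qed

\subsection{Proof of Theorem~\ref{subopt}}

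For (a), \eqref{holder} gives $H_B(u)\le C_B/u$ for finite $B$, and $H_\infty(u)\le C/u^2$. Thus $\delta_n^2(B)\le C_Bn^{-2/3}$ and $\delta_n^2(\infty)\le Cn^{-1/2}\log n$. The lower bound is the case $s=p=1$ of the preceding argument.

For (b), the $Y_i$ are standard normal. Write $\ell=\log n$, and let $n$ be large.

\smallskip{\it Step 1: the maximal likelihood is large.} Let $m=\lceil\sqrt n\rceil$ and $\gamma=m/n$. Choose $\mu>0$ with $\mu^2/2=5+\log(1/\gamma)$, so that $\gamma\phi_\mu\ge e^5\phi$ on $[\mu,\infty)$. Form $\lfloor n/(3m)\rfloor$ consecutive blocks of $3m$ indices. Call a block {\it good} if its middle third contains some $Y_i\ge\mu$. The blocks are good independently, each with probability of order $m\gamma/\mu\asymp\ell^{-1/2}$.

On each good block, let $\pi$ be the trapezoid with slopes $\pm1$ that equals $\gamma$ on the middle third. Let $\pi=0$ elsewhere. Then $\pi\in\Pi^1$, and each good block contributes at least $5+3m\log(1-\gamma)\ge1$ to $L(\pi,\phi_\mu)$. Hence, with probability tending to one,
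\begin{equation}\label{big}
\sup L\ge c\sqrt{n/\ell}.
\end{equation}

{\it Step 2: a small loss forces a smaller likelihood.} Split the indices afresh into $k=\lceil\sqrt n\,\ell\rceil$ consecutive blocks $I_j$, of sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Put $t=\ell^{-4}$, $w_f=f/\phi$, and
\[
L_j(a,f)=\sum_{i\in I_j}\log\{1+a(w_f(Y_i)-1)\},\qquad D_j^2(a,f)=|I_j|\,h^2(q_{a,f},\phi).
\]
For $\pi\in\Pi_n$, let $a_j=\min_{i\in I_j}\pi_i$. Then $a_j\le\pi_i\le a_j+1/k$ on $I_j$, and so
\[
1+\pi_i(w-1)\le\{1+a_j(w-1)\}(1+w/k)\qquad(w\ge0).
\]
Since $D_j^2(a,f)$ is nondecreasing in $a$, we obtain
\begin{equation}\label{split}
L(\pi,f)\le\sum_jL_j(a_j,f)+\sum_i\log\{1+w_f(Y_i)/k\},\qquad\sum_jD_j^2(a_j,f)\le n\Di^2(\pi,f).
\end{equation}

Each $q_{a,f}$ is itself a Gaussian mixture. Apply \eqref{unif} within each block, with the class $\{(1,\dots,1)\}$, $f^*=\phi$ and $x=\ell$. With probability at least $1-k/n$,
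\begin{equation}\label{cap}
L_j(a,f)\le C_2\ell\qquad\text{for all }j,a,f,
\end{equation}
where $C_2$ is universal. With probability at least $1-1/n$, all $Y_i$ lie in $S=[-2\sqrt\ell,2\sqrt\ell]$.

Lemma~\ref{taylor} and a volumetric covering in dimension $O(\ell)$ give a set $\mathcal G\subset\f_\infty$, with $\log|\mathcal G|\le C\ell^2$, such that each $f\in\f_\infty$ has an $f'\in\mathcal G$ with $|w_f-w_{f'}|\le n^{-2}$ on $S$. For such a pair, splitting the Hellinger affinities over $S$ and its complement gives
\begin{equation}\label{near}
|D_j^2(a,f)-D_j^2(a,f')|\le4|I_j|/n\le t .
\end{equation}

Fix $f'\in\mathcal G$. Let $\bar a_j$ be the largest $a\in[0,1]$ with $D_j^2(a,f')\le2t$. Put
\[
\xi_i=\bar a_j(w_{f'}(Y_i)-1)\quad(i\in I_j),\qquad U_j(f')=\min\Big\{C_2\ell,\Big|\sum_{i\in I_j}\xi_i\Big|\Big\}.
\]
The $\xi_i$ are centered, and $\min(\xi^2,|\xi|)\le6(\sqrt{1+\xi}-1)^2$ for $\xi\ge-1$. Hence $\sum_{i\in I_j}\E\min(\xi_i^2,|\xi_i|)\le12t$. Truncating at $1$ and centering both parts gives $\E U_j(f')\le\sqrt{12t}+24t\le C\sqrt t$.

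The $U_j(f')$ are independent, and $e^z\le1+2z$ on $[0,1]$. Therefore
\[
\E\exp\Big\{\sum_j\frac{U_j(f')}{C_2\ell}\Big\}\le e^{Ck\sqrt t/\ell},\qquad\E\prod_i\{1+w_{f'}(Y_i)/k\}\le e^{n/k}.
\]
By Markov's inequality and a union bound, with probability tending to one, all $f'\in\mathcal G$ satisfy
\begin{equation}\label{net}
\sum_jU_j(f')\le Ck\sqrt t+C\ell^3,\qquad\sum_i\log\{1+w_{f'}(Y_i)/k\}\le n/k+C\ell^2 .
\end{equation}

On the intersection of these events, take any $(\pi,f)$ and the corresponding $f'$. If $D_j^2(a_j,f)\le t$, then $a_j\le\bar a_j$ by \eqref{near}. The inequality $\log(1+z)\le z$ and \eqref{cap} then give $L_j(a_j,f)\le U_j(f')+|I_j|n^{-2}$. By \eqref{split}, there are at most $n\Di^2(\pi,f)/t$ other blocks, and each contributes at most $C_2\ell$. Combining \eqref{split} and \eqref{net}, we conclude that
\[
L(\pi,f)\le C_2\ell^5n\Di^2(\pi,f)+C\sqrt n/\ell\qquad\text{for all }(\pi,f)\in\Pi_n\times\f_\infty .
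\]
Together with \eqref{big}, this forces $\Di^2(\hat\pi,\hat f)\ge cn^{-1/2}\ell^{-11/2}$, which proves (b).\qed

\subsection{Proof of Corollary~\ref{adapt}}

We may assume that $n\ge5$. Let $M'$ be the least element of $\mathcal B$ with $M'\ge M$. Since $h(\phi_M,\phi_{M'})\le1/(2n)$, we have $\rho_{M'}\le\rho_M+1/n$. By \eqref{shift}, $\delta_n(M')\le3\delta_n(M)$.

For each $B\in\mathcal B$ with $B\ge M'$, apply \eqref{unif} with $B$ in place of $M$ and with $x=3\log n$. If $C_1$ is large, then with probability at least $1-1/n$ we have $L\le-n\Di^2/48+\mathrm{pen}(B)$ on $\Pi_n\times\f_B$, simultaneously for all these $B$. On this event,
\[
\mathrm{pen}(\hat B)-\mathrm{pen}(M')\le L(\hat\pi,\hat f)\le-\frac n{48}\Di^2(\hat\pi,\hat f)+\mathrm{pen}\big(\max(\hat B,M')\big).
\]
Hence $n\Di^2(\hat\pi,\hat f)\le96\,\mathrm{pen}(M')$. The complementary event contributes at most $2/n$ to the risk.\qed

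\end{document}
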